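# More Linear Regions per Neuron for Deep ReLU Networks with Several Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many linear regions a deep ReLU network can produce from $N$ hidden neurons. The best earlier construction known to us folds each input coordinate separately and gives $2^{2N/3}$ regions, up to a factor contributed by the last layer. We show that letting coordinates share neurons gives exponentially more. At every depth, we obtain $7^{N/4}$ regions with width 4 and two inputs. We obtain $2^{0.72N}$ regions for every sufficiently large width, provided that the input dimension is at least half the width, and in these networks the linear regions coincide with the activation regions. For unrestricted input dimension, we also characterize the best exponent per neuron that networks of constant width can approach as their depth grows. It is the supremum of the rates of finite building blocks, and no block attains it. Its exact value remains open.

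## 1 Introduction

Counting linear regions is a standard way to compare architectures of neural networks. A network with the activation function

$$\rho(z)=\max(z,0) \tag{1.1}$$

computes a piecewise affine function. Its "linear regions" are the maximal connected open sets on which this function is affine. Each of the $N$ hidden neurons is either active or inactive, so there are at most $2^N$ such regions. Refinements of this bound are given in [Serra *et al.*, 2018; Hinz, 2021].

The influence of the arrangement of a fixed number of neurons was studied in [Wang, 2022], mainly for random parameters. That paper also constructs deep networks whose linear regions coincide with their activation regions [Wang, 2022, Theorem 3.1]. For input dimension $n_0$ and widths $n_1,\dots,n_L$, these networks have $\prod_{i<L}\lfloor n_i/n_0\rfloor^{n_0}$ regions, which is at most $3^{N/3}<2^{0.53N}$. We ask how far this can be improved.

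**Question 1:** *For which constants $c$ are there networks of constant width and arbitrarily large depth with $2^{cN}$ linear regions?*

The case of one hidden layer is easy, since $N$ generic hyperplanes in dimension at least $N$ give all $2^N$ regions. In a deep network, each layer must also map its regions onto a common set, so that the next layer can cut all of them again. This is the folding method of [Montúfar *et al.*, 2014]. Three neurons can fold a line four times [Chen, 2016; Serra *et al.*, 2018]. Applying this to separate coordinates, Serra *et al.* obtain a factor

$$4^{k/3}=2^{2k/3} \tag{1.2}$$

from each layer of width $k$, when $3$ divides $k$ and there are at least $k/3$ inputs. The last layer can contribute more, but at most $2^k$. To our knowledge, $c=2/3$ is the best earlier answer to Question 1.

We improve on (1.2) already at width 4. As in [Wang, 2022], a $k\times l$ network has $l$ hidden layers of $k$ neurons each, and $M$ denotes the input dimension.

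**Theorem 1.1.** *Let $l\ge1$. If $M\ge2$, some $4\times l$ network has at least $7^l$ linear regions. If $M\ge3$, some $7\times l$ network has at least $31^l$ linear regions. Moreover, there is an absolute constant $k_0$ such that, for all $k\ge k_0$ and $M\ge k/2$, some $k\times l$ network has at least $2^{0.72kl}$ linear regions, and these coincide with its activation regions.*

For comparison, (1.2) evaluates to about $6.35$ at $k=4$ and $25.4$ at $k=7$.

The gain has a simple source. Folding a coordinate by $|t|=2\rho(t)-t$ normally takes two neurons, one of which only carries $t$ across the layer. Neurons that are already folding other coordinates can do the carrying. One additional neuron then almost doubles the number of regions.

Theorem 2.1 gives the full statement. It shows that the supremum of the constants in Question 1 is determined by finite building blocks. It also shows that the same idea improves every block, including ours. All these results concern suitably chosen parameters, and we make no claim about expectations. The proofs are in the appendix.

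Throughout, networks are fully connected, use the activation (1.1), and have an affine output layer and no skip connections. A $k\times l$ network has one output.

## 2 Estimation of the Maximal Number of Linear Regions

The *pattern* of a network at an input is the set of hidden neurons whose pre-activation is positive. The inputs with a given pattern form a convex set. If the interior of this set is nonempty, we call it an *activation region*.

Let $R_M(k,l)$ be the largest number of linear regions of a $k\times l$ network with $M$ inputs, and let $R(k,l)=\max_M R_M(k,l)$.

Consider a ReLU network $g:\mathbb R^d\to\mathbb R^d$ with $d\ge1$ and at least one hidden layer. Its widths may be arbitrary. A zero of $g$ is *regular* if no hidden pre-activation vanishes there and the Jacobian of $g$ there is invertible. We call $g$ an *$(n,q)$-fold of dimension $d$* if it has $n$ hidden neurons and at least $q\ge1$ regular zeros. A fold is *shallow* if it has one hidden layer.

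On the inputs with a given pattern, $g$ is a single affine map. Hence distinct regular zeros have distinct patterns. These patterns meet every hidden layer, since otherwise the Jacobian would vanish. In particular, $q<2^n$. Define

$$\gamma=\sup\Big\{\frac{\log_2 q}{n}:\ \text{an }(n,q)\text{-fold exists}\Big\}\le1. \tag{2.1}$$

**Theorem 2.1.**

1. *Let $(n,d,q)$ be one of*
$$(4,2,7),\qquad(7,3,31),\qquad(13j+3,\ 6j+1,\ 4\cdot666^j)\quad(j=0,1,2,\dots).$$
*There is a shallow $(n,q)$-fold of dimension $d$. For all $k\ge n$, $M\ge d$ and $l\ge1$, some $k\times l$ network with $M$ inputs has at least $q^l$ linear regions. If $k>n$, it can be chosen so that its linear regions are its activation regions.*

2. *For every $k\ge1$,*
$$\limsup_{l\to\infty}\frac{\log_2R(k,l)}{kl}\le\gamma.$$
*Moreover,*
$$\lim_{k\to\infty}\ \liminf_{l\to\infty}\frac{\log_2R(k,l)}{kl}=\gamma.$$

3. *Suppose that an $(n,q)$-fold is given, and let $0<\varepsilon<1$. For all sufficiently large $m$, there is a fold of the same depth with $mn+1$ neurons and at least $(2-\varepsilon)q^m$ regular zeros. Consequently, the supremum in (2.1) is not attained.*

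In particular, $\gamma\ge\frac1{13}\log_2666>0.7214$.

For Part 1, we build shallow folds by the operations of Section 3 and stack them. For the upper bound in Part 2, we assign a vertex to each region, as is also done in [Hanin and Rolnick, 2019]. A vertex that involves an early layer is counted by a network with fewer inputs. The remaining vertices are regular zeros of folds. For Part 3, we attach one neuron to $m$ copies of the given fold and apply the law of large numbers.

Our lower bounds count distinct affine functions, and the upper bound in Part 2 counts patterns. The estimates in Theorem 2.1 therefore hold for all six notions of region compared in [Stargalla *et al.*, 2025].

One consequence is that a second input changes which arrangement of the same neurons is better.

**Corollary 2.2.** *Consider the arrangements $4\times3m$ and $3\times4m$ of $12m$ neurons. For $M=1$,*
$$R_1(4,3m)\le125^m,\qquad R_1(3,4m)\ge256^m.$$
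*For every $M\ge2$,*
$$R_M(4,3m)\ge343^m,\qquad R_M(3,4m)\le(4m+1)\,256^m.$$

## 3 Construction of Folds

To let one coordinate use the neurons of another, we equip a shallow fold with a real parameter $s$, called the *signal*, and a real quantity $\psi$, called the *readout*. A *system* with $x\in\mathbb R^d$, $h\in\mathbb R^n$ and $g\in\mathbb R^d$ has one of two directions.

1. In a *forward* system,
$$h=\rho(Wx+w_0+sw_1),\qquad g=Vh+v_0,$$
and $\psi$ is an affine function of $h$.

2. In a *backward* system,
$$h=\rho(Wx+w_0),\qquad g=Vh+v_0+sv_1,$$
and $\psi$ is an affine function of $x$.

Thus the signal and the readout always lie on opposite sides of the hidden layer.

A *branch* is an affine map $s\mapsto x_b(s)$ on $[0,1]$ such that $x_b(s)$ is a regular zero of $g$ at signal $s$. The pattern is constant along a branch, so the readout on it is an affine function $\psi_b(s)$.

A *channel* of size $(n,d,q,e)$ is a sequence of systems with the same direction and the same $n$ and $d$, with two properties:

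1. Each system has $q$ labeled branches with distinct patterns.
2. Along the sequence, $\psi_b(s)$ converges uniformly to $K_bs$ for constants $K_b\ge0$, exactly $e$ of which are zero.

A branch is *silent* if $K_b=0$ and *live* otherwise. Setting $s=0$ in any system of the channel gives a shallow $(n,q)$-fold of dimension $d$.

We use three operations.

- **Zigzag.** For $0<\varepsilon<1/30$, put $t=\varepsilon+s/6$ and
$$\begin{aligned}g&=4\rho(x-t)-3\rho(x-3t)+2\rho(1-x)-2,\\ \psi&=\rho(x-t)-\rho(x-3t).\end{aligned}\tag{3.1}$$
Let $\varepsilon\to0$. This is a three-neuron zigzag as in [Chen, 2016; Serra *et al.*, 2018], with two of its breakpoints controlled by the signal.

- **Pool.** Place two channels of the same direction side by side on separate inputs. Give them the same signal and add their readouts.

- **Switch.** Rescale the readout of a channel so that every positive $K_b$ is at least $1$. For each system, choose $\varepsilon>0$ with $|\psi_b(s)-K_bs|\le\varepsilon$ for all $b$ and $s$, such that $\varepsilon\to0$ along the sequence. Introduce a new signal $r\in[0,1]$ and put $c=\sqrt\varepsilon+r/2$.
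  - If the channel is forward, make $s$ an additional input. Add the neuron $h_0=\rho(1-s/\varepsilon)$ and the output $\psi+h_0-c$. The new readout is $s$.
  - If the channel is backward, add the neuron $h_0=\rho((\psi-c)/\varepsilon)$ and substitute $h_0$ for $s$ in $g$. The new readout is $h_0$.

**Theorem 3.1.** *After finitely many systems are discarded if necessary, these operations have the following effects.*

1. *Zigzag gives a forward channel of size $(3,1,4,1)$.*
2. *Pooling channels of sizes $(n,d,q,e)$ and $(n',d',q',e')$ gives a channel of the same direction and of size $(n+n',\,d+d',\,qq',\,ee')$.*
3. *Switch turns a forward channel of size $(n,d,q,e)$ into a backward channel of size $(n+1,\,d+1,\,2q-e,\,q)$. It turns a backward channel of size $(n,d,q,e)$ into a forward channel of size $(n+1,\,d,\,2q-e,\,q)$.*

Pool makes silent branches rare. Switch then spends one neuron to double every live branch, and it returns a channel that can be pooled again.

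## 4 Examples

### 4.1 Four Neurons and Seven Zeros

Switching one zigzag gives a backward channel $\mathcal B$ of size $(4,2,7,4)$. Pooling two zigzags and then switching gives size $(7,3,31,16)$.

A $(4,7)$-fold of this kind can be written with small integers. On inputs $(x,t)$, let

$$h=\big(\rho(x-t),\ \rho(x-3t),\ \rho(20-x),\ \rho(2-t)\big),$$
$$g=\big(4h_1-3h_2+2h_3-40,\ \ h_1-h_2+4h_4-6\big).$$

Table 1 lists seven regular zeros.

| $(x,t)$ | $h$ | Jacobian determinant |
|---|---|---|
| $(0,\,1/2)$ | $(0,0,20,3/2)$ | $8$ |
| $(4/3,\,2/3)$ | $(2/3,0,56/3,4/3)$ | $-6$ |
| $(5,1)$ | $(4,2,15,1)$ | $2$ |
| $(35,1)$ | $(34,32,0,1)$ | $-2$ |
| $(12,6)$ | $(6,0,8,0)$ | $2$ |
| $(15,3)$ | $(12,6,5,0)$ | $-2$ |
| $(25,3)$ | $(22,16,0,0)$ | $2$ |

Table 1: Regular zeros of a fold with four neurons

### 4.2 Wider Folds

Start from a forward channel of size $(n,d,q,e)$. Pool it with a zigzag and switch. The result is a backward channel of size

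$$(n+4,\ d+2,\ 8q-e,\ 4q).$$

Pool this with two copies of $\mathcal B$ and switch again. The result is a forward channel of size

$$(n+13,\ d+6,\ q',\ e'),\qquad q'=720q-98e,\quad e'=392q-49e.$$

If $e\le0.55q$, then $q'\ge666q$ and

$$0.55q'-e'=4q-4.9e>0.$$

So the condition $e\le0.55q$ is preserved. It holds for a zigzag. Hence $j$ rounds starting from a zigzag give

$$n=13j+3,\qquad d=6j+1,\qquad q\ge4\cdot666^j. \tag{4.1}$$

| Neurons $n$ | Dimension $d$ | Regular zeros $q$ | $(\log_2q)/n$, rounded down |
|---|---|---|---|
| 3 | 1 | 4 | 0.666 |
| 4 | 2 | 7 | 0.701 |
| 7 | 3 | 31 | 0.707 |
| 16 | 7 | 2782 | 0.715 |
| 29 | 13 | 1854178 | 0.718 |

Table 2: Some shallow folds. The first row gives the earlier rate (1.2).

## 5 Directions for Further Research

- The value of $\gamma$ is not determined here, and we prove no numerical upper bound beyond $\gamma\le1$. By Theorem 2.1, a matching lower bound cannot come from a single fold.
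- No fold attains $\gamma$, but deeper and deeper folds of one fixed width might approach it. Ruling this out would show that every fixed width is exponentially outperformed by some larger width with the same total number of neurons.
- The folds in Section 4 are shallow. It would be useful to know whether shallow folds suffice in (2.1).

## References

[Chen, 2016] Kevin K. Chen. The upper bound on knots in neural networks. arXiv:1611.09448, 2016.

[Hanin and Rolnick, 2019] Boris Hanin and David Rolnick. Deep ReLU networks have surprisingly few activation patterns. *Neural Information Processing Systems (NeurIPS)*, 2019.

[Hinz, 2021] Peter Hinz. Using activation histograms to bound the number of affine regions in ReLU feed-forward neural networks. arXiv:2103.17174, 2021.

[Montúfar *et al.*, 2014] Guido Montúfar, Razvan Pascanu, Kyunghyun Cho, and Yoshua Bengio. On the number of linear regions of deep neural networks. *Neural Information Processing Systems (NIPS)*, 2014.

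[Serra *et al.*, 2018] Thiago Serra, Christian Tjandraatmadja, and Srikumar Ramalingam. Bounding and counting linear regions of deep neural networks. *International Conference on Machine Learning (ICML)*, 2018.

[Stargalla *et al.*, 2025] Moritz Stargalla, Christoph Hertrich, and Daniel Reichman. The computational complexity of counting linear regions in ReLU neural networks. arXiv:2505.16716, 2025.

[Wang, 2022] Yuan Wang. Estimation and comparison of linear regions for ReLU networks. *International Joint Conference on Artificial Intelligence (IJCAI)*, 2022.

## A From Folds to Networks

**Lemma A.1.** *Let $g$ be an $(n,q)$-fold and $g'$ an $(n',q')$-fold.*

1. *If they have the same depth, then $(x,x')\mapsto(g(x),g'(x'))$ is an $(n+n',qq')$-fold.*
2. *If they have the same dimension, then $x\mapsto g'(\Lambda g(x))$ is an $(n+n',qq')$-fold for all sufficiently large $\Lambda$. Its hidden layers are those of $g$ followed by those of $g'$.*

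*Proof.* The first statement is immediate. For the second, choose disjoint neighborhoods of the $q$ regular zeros of $g$ on which no pre-activation vanishes and $g$ is affine and invertible. Each is mapped onto a neighborhood of $0$. For large $\Lambda$, all these images contain $y/\Lambda$ for each of the $q'$ chosen zeros $y$ of $g'$. The $qq'$ preimages are regular zeros of the composition. The output layer of $g$ is absorbed into the first affine map of $g'$. ∎

We call these two operations *juxtaposition* and *stacking*. The next proof uses the usual genericity argument relating activation regions to linear regions (see [Hanin and Rolnick, 2019]).

**Lemma A.2.** *Suppose that a fold of dimension $d$ has at least $q$ regular zeros and $l$ hidden layers, each of width at most $k$. For every $M\ge d$, some $k\times l$ network with $M$ inputs realizes at least $q$ distinct affine functions on open sets. If every width is less than $k$, this network can be chosen so that its linear regions are its activation regions.*

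*Proof.* Add $M-d$ inputs with zero weights. Add neurons until each hidden layer has width $k$. The added neurons have bias $1$ and zero weights towards the original neurons. Their incoming weights are all $0$ in the first layer and all $1$ in later layers. Replace the output layer by any scalar one.

The regular zeros give $q$ points at which no hidden pre-activation vanishes. Their patterns are distinct and meet every hidden layer. After any sufficiently small perturbation of the parameters, these patterns still occur on open sets.

For a pattern $\sigma$, the coefficient of $x_1$ in the output is a polynomial $p_\sigma$ in the weights. It has one monomial for each path from the first input to the output through neurons of $\sigma$. If $\sigma$ meets every hidden layer, each of its neurons lies on such a path. The polynomials of these patterns are therefore nonzero and pairwise distinct. Choose the perturbation so that their values are nonzero and pairwise distinct. This proves the first assertion.

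Now suppose that a neuron was added to every layer. In each layer after the first, it still has positive incoming weights and bias, so it is always active. A pattern can therefore miss only the first layer. There is at most one such pattern, because all later pre-activations are then fixed, and the output on it is constant.

Thus different activation regions carry different affine functions. An open set on which the output is affine meets only one activation region. Since the union of the activation regions is dense and each is open and convex, the set is contained in that region. This proves the second assertion. ∎

## B Proof of Theorem 3.1

**Zigzag.** In (3.1) we have $0<t<1/5$. Direct substitution gives four regular zeros.

| $x$ | Pre-activations | $\partial g/\partial x$ | $\psi$ |
|---|---|---|---|
| $0$ | $(-t,\,-3t,\,1)$ | $-2$ | $0$ |
| $2t$ | $(t,\,-t,\,1-2t)$ | $2$ | $t$ |
| $5t$ | $(4t,\,2t,\,1-5t)$ | $-1$ | $2t$ |
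| $2-5t$ | $(2-6t,\,2-8t,\,5t-1)$ | $1$ | $2t$ |

Their patterns are distinct, and their readouts converge to $0$, $s/6$, $s/3$ and $s/3$.

**Pool.** Every pair of branches is a branch, since the Jacobian is block diagonal. Its limiting readout is $(K_b+K'_{b'})s$. This vanishes exactly when both branches are silent.

**Switch.** After discarding finitely many systems, we may assume

$$\sqrt\varepsilon+2\varepsilon<\tfrac12,\qquad (1+\max_bK_b)\,\varepsilon<\sqrt\varepsilon.$$

Fix an old branch $b$. Let $D_b$ be the Jacobian of the old $g$ with respect to $x$ on this branch.

*The forward case.* The new signal enters only the added output, and the new readout is an input. So the new system is backward. At $(x_b(s),s)$ the old outputs vanish, and the added output equals

$$F(s)=\psi_b(s)+\rho(1-s/\varepsilon)-c.$$

This function is affine on $[0,\varepsilon]$ and on $[\varepsilon,1]$. For every $r\in[0,1]$,

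$$F(0)\ge1-\varepsilon-c>0,\qquad F(\varepsilon)\le(K_b+1)\varepsilon-c<0.$$

If $b$ is live, then also $F(1)\ge1-\varepsilon-c>0$. Hence every branch gives a zero of $F$ in $(0,\varepsilon)$, and every live branch gives another in $(\varepsilon,1)$. Each zero depends affinely on $r$.

No pre-activation vanishes at these zeros. By the Schur complement formula, the new Jacobian determinant is $F'(s)\det D_b\ne0$. So they define branches.

At the first zero, the readout $s$ tends uniformly to $0$. At the second, $|K_bs-r/2|\le\varepsilon+\sqrt\varepsilon$, so the readout tends uniformly to $r/(2K_b)$.

*The backward case.* The new signal enters only the added pre-activation, and the new readout is $h_0$. So the new system is forward. The point $x_b(s)$ is a zero of it whenever

$$s=\rho\big((\psi_b(s)-c)/\varepsilon\big).$$

Since $\psi_b(0)\le\varepsilon<c$, one solution is $s=0$. There the added pre-activation is negative, the Jacobian is $D_b$, and the readout is $0$.

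If $b$ is live, the affine function $F(s)=\psi_b(s)-c-\varepsilon s$ satisfies

$$F(0)<0,\qquad F(1)\ge1-2\varepsilon-c>0.$$

Its zero in $(0,1)$ is a second solution. It depends affinely on $r$, and the added pre-activation there is $s>0$. Since $x_b'=-D_b^{-1}v_1$, the new Jacobian determinant is

$$\det\big(D_b+\varepsilon^{-1}v_1\nabla\psi^{\mathsf T}\big)=(1-\psi_b'/\varepsilon)\det D_b=-\varepsilon^{-1}F'\det D_b\ne0.$$

Moreover, $|K_bs-r/2|\le2\varepsilon+\sqrt\varepsilon$. So the readout $h_0=s$ tends uniformly to $r/(2K_b)$.

In both cases we obtain $q$ silent branches and $q-e$ live ones. Any two differ either in their old pattern or in the state of the added neuron. ∎

## C Proof of Theorem 2.1

### C.1 Part 1

The shallow folds are supplied by Theorem 3.1, as computed in Section 4.1 and (4.1). Stack $l$ copies by Lemma A.1 and apply Lemma A.2. ∎

### C.2 Part 2: The Lower Bound

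Let $g$ be an $(n,q)$-fold of dimension $d$ with widths $n_1,\dots,n_L$. Its Jacobian is invertible somewhere, so $d\le n_i$ for all $i$. The coordinatewise map $x\mapsto\rho(x+1)-1$ is a shallow $(d,1)$-fold, which we use as padding.

Let $l\ge2L$. For each $a=0,\dots,L-1$, stack $a$ padding layers, then $\lfloor l/L\rfloor-1$ copies of $g$, and then padding layers up to depth $l$. Layer $i$ of this stack has width at most $n_{i-a}$, with indices taken modulo $L$.

Juxtapose the $L$ stacks. Every layer now has width at most $n$, and the number of regular zeros is at least

$$q^{L(\lfloor l/L\rfloor-1)}\ge q^{l-2L}.$$

For $k\ge n$, juxtapose $\lfloor k/n\rfloor$ copies of the result. Lemma A.2 gives

$$\liminf_{l\to\infty}\frac{\log_2R(k,l)}{kl}\ge\frac{\lfloor k/n\rfloor}{k}\log_2q.$$

Let $k\to\infty$ and take the supremum over folds. Together with the upper bound below, this proves the stated limit.

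### C.3 Part 2: The Upper Bound

Fix $k$. Let $A_d(l)$ be the largest number of patterns of a $k\times l$ network with $d$ inputs, and put $A_0(l)=A_d(0)=1$. Linear regions are disjoint, and each contains an activation region. Also, the image of the first affine map has dimension at most $k$. Hence $R(k,l)\le A_k(l)$.

It suffices to prove, by induction on $d=0,\dots,k$, that

$$A_d(l)=O(\lambda^l)\quad\text{for every }\lambda>2^{\gamma k}. \tag{C.1}$$

The case $d=0$ is trivial. Let $1\le d\le k$ and $l\ge1$.

**Step 1: general position.** Take a network with $A_d(l)$ patterns and choose one input for each pattern. Lower the biases of the last hidden layer slightly, then those of the preceding layer by a sufficiently small amount, and so on. The chosen inputs keep their patterns, and no pre-activation vanishes at them. All the patterns now survive small perturbations.

For a set $\sigma$ of hidden neurons, let $z_i^\sigma(x)$ be the pre-activation of neuron $i$ when $\rho$ is replaced by the identity on $\sigma$ and by zero elsewhere. It is affine in $x$.

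Perturb the weights so that the first weight matrix has rank $d$. Then perturb the biases so that the following holds:

$(*)$ For every $\sigma$, any family of the functions $z_i^\sigma$ with a common zero has linearly independent gradients.

To see that this is possible, fix the weights and $\sigma$. The constant terms of the $z_i^\sigma$ are a unitriangular linear function of the biases. If a family with dependent gradients has a common zero, these constant terms satisfy a fixed nontrivial linear relation. So $(*)$ fails only on a subset of finitely many hyperplanes in the space of biases.

**Step 2: vertices.** Call an input a *vertex* if exactly $d$ pre-activations vanish there. The set $J$ of these neurons is its *type*.

For a pattern $\sigma$, consider the nonempty polyhedron

$$P_\sigma=\{x:\ z_i^\sigma(x)\ge0\text{ for }i\in\sigma,\quad z_i^\sigma(x)\le0\text{ for }i\notin\sigma\}.$$

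By induction over the layers, the actual pre-activations equal the $z_i^\sigma$ on $P_\sigma$. The first weight matrix has rank $d$, so $P_\sigma$ contains no line and has an extreme point. At least $d$ of the $z_i^\sigma$ vanish there, and by $(*)$ exactly $d$ do. This point is a vertex, and it determines $\sigma$ outside its type. Therefore $A_d(l)$ is at most $2^d$ times the number of vertices.

If $x$ is a vertex with type $J$ and pattern $\tau$, then $\tau\cap J=\emptyset$. By $(*)$, the functions $z_i^\tau$ with $i\in J$ have independent gradients. In particular, $J$ and $\tau$ determine $x$.

**Step 3: two bounds for each type.** Suppose that the first layer meeting $J$ is layer $l-u$, where $0\le u<l$. There are at most $(k(u+1))^d$ such sets $J$.

First, the number of vertices of type $J$ is at most

$$A_d(l-u)\,A_{d-1}(u).$$

Indeed, there are at most $A_d(l-u)$ choices for the restriction of $\tau$ to the first $l-u$ layers. Fix this restriction and a neuron $i\in J$ in layer $l-u$. The vertex then lies in the fixed hyperplane $z_i^\tau=0$, and the output of layer $l-u$ at the vertex is given by a fixed affine map. The rest of $\tau$ is thus a pattern of a fixed $k\times u$ network with $d-1$ inputs.

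Second, the number of vertices of type $J$ is at most

$$2^{\gamma(kl+du)}.$$

To prove this, modify each neuron $i\in J$ as follows. Set its outgoing weights to zero and increase its bias by $1$. Pass its value to the last hidden layer along a chain of at most $u$ new neurons with weight $1$ and bias $0$. Output this value minus $1$. The resulting network maps $\mathbb R^d$ to $\mathbb R^d$ and has at most $kl+du$ hidden neurons.

At a vertex of type $J$, the modified and added neurons have pre-activation $1$. All other pre-activations are unchanged and nonzero. Near the vertex, the output is $(z_i^\tau)_{i\in J}$. So every vertex of type $J$ is a regular zero of this one network, and the bound follows from (2.1).

**Step 4: the recursion.** Put $a_u=(2k(u+1))^d$. We have shown that

$$A_d(l)\le\sum_{u=0}^{l-1}a_u\min\big\{A_d(l-u)A_{d-1}(u),\ 2^{\gamma(kl+du)}\big\}. \tag{C.2}$$

Let $\lambda>2^{\gamma k}$. Apply (C.1) for $d-1$ with a base strictly between $2^{\gamma k}$ and $\lambda$. It shows that we can choose $u_0\ge1$ with

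$$\sum_{u\ge u_0}a_uA_{d-1}(u)\lambda^{-u}\le\tfrac12.$$

Put $C=\sum_{u<u_0}a_u2^{\gamma du}$. In (C.2), use the second bound for $u<u_0$ and the first for $u\ge u_0$. If $A_d(l')\le2C\lambda^{l'}$ for all $1\le l'<l$, then

$$A_d(l)\le C\lambda^l+\tfrac12\cdot2C\lambda^l=2C\lambda^l.$$

Induction on $l$ proves (C.1) for $d$. ∎

### C.4 Part 3

Let $x_1,\dots,x_q$ be regular zeros of a fold $g$ of dimension $d$. Write

$$g(x)=v_0+\sum_i v_i\,\rho(z_i(x)),$$

where $i$ runs over the last hidden layer. Let $S_b$ be the set of neurons in this layer that are active at $x_b$. The Jacobian at $x_b$ is

$$D_b=\sum_{i\in S_b}v_i\nabla z_i(x_b)^{\mathsf T}.$$

**Step 1: a readout with nonzero average slope.** We have

$$\sum_{i\in S_1}\nabla z_i(x_1)^{\mathsf T}D_1^{-1}v_i=\operatorname{tr}(D_1^{-1}D_1)=d.$$

Fix $i\in S_1$ whose term is nonzero. Put $v=v_i$, $z=z_i$ and

$$\mu_b=\nabla z(x_b)^{\mathsf T}D_b^{-1}v,\qquad \mu=\frac1q\sum_b\mu_b.$$

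We may assume that $\mu\ne0$. Indeed, replace $g$ by $g+\theta v\rho(z)$, keeping the vector $v$ fixed. For small $\theta$, the $q$ regular zeros persist with the same patterns. By the Sherman–Morrison formula, $\mu_b$ becomes $\mu_b/(1+\theta\mu_b)$ if $i\in S_b$, and it is unchanged otherwise. The derivative of $\mu$ at $\theta=0$ is therefore

$$-\frac1q\sum_{b:\,i\in S_b}\mu_b^2<0.$$

So some small $\theta$ gives $\mu\ne0$. We keep the same notation for the perturbed fold.

Put $x_b(s)=x_b+sD_b^{-1}v$. Choose $\delta>0$ so that all pre-activations keep their strict signs along $x_b(s)$, for all $b$ and $0\le s\le2\delta$. In this range,

$$g(x_b(s))=sv,\qquad z(x_b(s))=z(x_b)+\mu_bs.$$

Let $\zeta$ be the average of the numbers $z(x_b)$.

**Step 2: one additional neuron.** Juxtapose $m$ copies of $g$ on inputs $y_1,\dots,y_m$. Add to the last hidden layer the neuron

$$h_0=\rho\Big(\frac{2}{\mu m}\sum_{j=1}^m\big(z(y_j)-\zeta\big)-\delta\Big).$$

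This is possible because its pre-activation is an affine function of other pre-activations in that layer. Take as outputs $g(y_j)-h_0v$ for $j=1,\dots,m$.

Fix $(b_1,\dots,b_m)\in\{1,\dots,q\}^m$. At the point with $y_j=x_{b_j}(s)$, the added pre-activation is $\alpha+\beta s$, where

$$\alpha=\frac2{\mu m}\sum_j\big(z(x_{b_j})-\zeta\big)-\delta,\qquad\beta=\frac2{\mu m}\sum_j\mu_{b_j}.$$

This point is a zero whenever $s=\rho(\alpha+\beta s)$ and $0\le s\le2\delta$.

By the weak law of large numbers, for all large $m$ at least $(1-\varepsilon/2)q^m$ tuples satisfy

$$|\alpha+\delta|<\delta/3,\qquad|\beta-2|<1/3.$$

Each such tuple gives the two solutions $s=0$ and $s=-\alpha/(\beta-1)\in(0,2\delta)$. The added pre-activation is negative at the first and positive at the second. The respective Jacobian determinants are

$$\prod_j\det D_{b_j}\qquad\text{and}\qquad(1-\beta)\prod_j\det D_{b_j}.$$

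Both are nonzero, so these zeros are regular. They have distinct patterns, and there are at least $(2-\varepsilon)q^m$ of them.

Finally, $q<2^n$, so we can choose $\varepsilon$ with $2-\varepsilon>q^{1/n}$. Then

$$\gamma\ge\frac{\log_2\big((2-\varepsilon)q^m\big)}{mn+1}>\frac{\log_2q}{n}.$$

Hence no fold attains $\gamma$. ∎

## D Proofs of Theorem 1.1 and Corollary 2.2

*Proof of Theorem 1.1.* The statements for widths 4 and 7 are in Part 1 of Theorem 2.1. For $k\ge4$, apply that part with $j=\lfloor(k-4)/13\rfloor$. Then $13j+3<k$ and $6j+1\le k/2$. As $k\to\infty$,

$$\frac{\log_2(4\cdot666^j)}{k}\longrightarrow\frac{\log_2666}{13}>0.72.$$

So $4\cdot666^j\ge2^{0.72k}$ for all $k$ above an absolute constant. ∎

*Proof of Corollary 2.2.* The lower bounds follow from Part 1 of Theorem 2.1 with the triples $(3,1,4)$ and $(4,2,7)$. For the upper bounds, [Serra *et al.*, 2018, Theorem 1] gives

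$$R_M(k,l)\le\sum_{(j_1,\dots,j_l)}\ \prod_{i=1}^l\binom{k}{j_i},$$

where the sum is over integer sequences with $0\le j_i\le\min\{M,\,k,\,k-j_1,\dots,k-j_{i-1}\}$.

For $M=1$ and $k=4$, this sum is $5^l$. For $k=3$, at most one $j_i$ can exceed $1$. The sequences with no such entry contribute at most $4^l$. Those with one such entry contribute at most $l\cdot(3+1)\cdot4^{l-1}$. Hence $R_M(3,l)\le(l+1)4^l$ for every $M$. Taking $l=3m$ and $l=4m$, respectively, completes the proof. ∎
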